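# Ad Hoc Microphone Array Calibration without Distances: Optimal Recording Length in an Unknown Sound Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much ambient noise must be recorded to recover the geometry of a large ad hoc microphone array. Let $N$ microphones be placed at random in an unknown convex region of radius at most $a$, let $k$ be the wavenumber, and put $L=ka$. If $N\gtrsim\log^2L$, then a number of snapshots of order
$$(1+L^2/N)\log L$$
is necessary and sufficient to locate all but a small fraction of the microphones to a small fraction of a wavelength. The lower bound holds even in an ideal diffuse field. The upper bound does not need one: each snapshot may come from a different unknown Gaussian field, anisotropic and inhomogeneous, whose covariance is only comparable to the diffuse one. Calibration succeeds in a regime where almost no microphone can measure its distance to any other. The proof rests on a rigidity theorem for the Helmholtz equation that is uniform in the frequency. The estimator is an exhaustive search.

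**Keywords:** Ad hoc microphone array calibration, ambient noise coherence, sample complexity, Helmholtz equation, geometric rigidity.

## 1. Introduction

Beamforming and source localization require microphone positions that are accurate to a fraction of a wavelength. In an ad hoc array these positions have to be estimated. We study passive calibration: the microphones are synchronized, no sound is played, and the only data are recordings of ambient noise.

McCowan, Lincoln and Himawan [1] estimated the distance between two microphones by fitting their coherence to the sinc law of a diffuse field. They then applied multidimensional scaling.

Taghizadeh, Parhizkar, Garner, Bourlard and Asaei [2], whose paper is our starting point, addressed the failure of this fit beyond a range $d_{\max}$, where real fields depart from the diffuse law. They recovered the long distances by matrix completion and related the error to the number of microphones. Their bound takes the distance estimates as given, and its proof assumes that only a fraction $O(\log N/N)$ of the pairs is out of range.

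Vanwynsberghe et al. [3] calibrated up to 128 microphones by discarding long distances and outliers. They report that longer recordings did not improve their distance estimates.

These methods assume that the field is diffuse and estimate each distance from one pair of signals. They leave open what the recordings themselves allow: how many microphones are needed, how long they must listen, and how diffuse the field must be.

This paper answers the second question up to a constant factor and the first up to a factor $\log L$. For the third, an unknown departure from diffuseness, of any fixed size, costs only a constant factor in recording length. The gain over pair-by-pair estimation is polynomial. For $N=L^2$, order $\log L$ snapshots suffice, whereas measuring distances takes at least order $L^{2/3}$, even in an ideal field. Our estimator is built from the distant pairs, which [2] treats as missing.

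Section 2 quantifies the limits of pairwise estimation, and Section 3 sets up the model. Section 4 defines the estimator and Section 5 proves its guarantee. Section 6 discusses related methods, Section 7 proves the lower bounds, and Section 8 concludes. The appendices prove the supporting results.

## 2. Example Use Case

Place $N$ microphones uniformly in a ball of radius $a$, in a diffuse field of unit power. Each microphone adds noise of unit variance. A *snapshot* is the real part of one short-time Fourier coefficient, read at all microphones. At wavenumber $k$, two microphones at distance $d$ have covariance $\operatorname{sinc}(kd)=\sin(kd)/(kd)$.

Compare $T$ independent snapshots of this pair with those of an infinitely distant pair. The Kullback–Leibler divergence is
$$-\tfrac T2\log\big(1-\tfrac14\operatorname{sinc}^2(kd)\big)\le T/(kd)^2 ,$$
so the total variation distance is at most $\sqrt T/(kd)$. Even the ideal field thus has a range limit, at most of order $\sqrt T/k$.

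The expected fraction of microphones that belong to a pair with total variation above $\delta$ is at most $N(\sqrt T/\delta L)^3$. Measuring distances pair by pair therefore needs $T\gtrsim L^2/N^{2/3}$. If $\log^3L\ll N\le L^2$ and $T\asymp (L^2/N)\log L$, this fraction tends to zero. Theorem 1 shows that the array can still be calibrated.

## 3. Problem Formulation

Fix $\kappa\ge2$. Constants $C,c>0$ depend only on $\kappa$, and $C_\varepsilon$ may also depend on the target accuracy $\varepsilon$. We write $B_R$ for the ball of radius $R$ about the origin of $\mathbb R^3$. Rigid motions include reflections.

### 3.1. Sound Field and Noise Model

Let $d\theta$ be the uniform probability measure on the sphere $\mathbb S^2$. Let $H$ be the real Hilbert space of functions $f\in L^2(\mathbb S^2;\mathbb C)$ with $f(-\theta)=\overline{f(\theta)}$. Define
$$\Phi(x)(\theta)=e^{i\theta\cdot x},\qquad \mathcal M=\Phi(\mathbb R^3)\subset H,\qquad \rho(x)=\min(1,|x|^2).$$
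Then
$$\langle\Phi(x),\Phi(y)\rangle=\operatorname{sinc}|x-y|,\qquad c\rho(x-y)\le\|\Phi(x)-\Phi(y)\|^2\le C\rho(x-y).\tag{1}$$

The positions $X=(x_1,\dots,x_N)$ are independent with an unknown law $\mu$. Its density relative to the uniform law on $B_a$ lies in $[1/\kappa,\kappa]$ on an unknown open convex set $\Omega\subset B_a$, and vanishes elsewhere.

Given $X$, the snapshots $z_1,\dots,z_T\in\mathbb R^N$ are independent centred Gaussian vectors with
$$\mathbb E[z_{ti}z_{tj}\mid X]=\langle\Phi(k_tx_i),Q_t\Phi(k_tx_j)\rangle+\sigma_{ti}^2\,1_{i=j}.\tag{2}$$
The wavenumbers $k_t\in[k,2k]$ are known and may all be equal. The noise variances and the self-adjoint operators $Q_t$ on $H$ are unknown. They do not depend on $X$, and they satisfy
$$\kappa^{-1}I\le Q_t\le\kappa I,\qquad \sigma_{ti}^2\le\kappa .$$

The operator $Q_t$ is the covariance of the plane-wave amplitudes, and $Q_t=I$ is the diffuse field. Multiplication operators give anisotropic fields. General operators also correlate different directions, as reflections do. At long range, the departure from the sinc law may then be as large as the sinc itself.

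### 3.2. Objective and Evaluation Measure

The objective is to estimate $X$ from the snapshots, knowing only $a$, $\kappa$ and the wavenumbers. We measure the error of a configuration $Y$ by
$$\operatorname{err}(X,Y)=\min_{g\text{ rigid}}\frac1N\sum_{i=1}^N\rho\big(k(y_i-gx_i)\big).$$
For $s\le1$, at most a fraction $\operatorname{err}/s^2$ of the microphones is misplaced by more than $s/k$. One rigid motion must serve the whole aperture.

### 3.3. Coherence Operator

Whenever a fixed snapshot $t$ is discussed, we measure lengths in units of $1/k_t$ and write $L$ for $k_ta$. This changes $L$ by at most a factor 2.

For operators, put $\operatorname{Tr}=L^{-2}\operatorname{tr}$ and $\|A\|_2^2=\operatorname{Tr}A^*A$. The operator norm is $\|A\|$. For a measure $\alpha$ and a self-adjoint operator $A$ on $H$, define
$$S_\alpha=L^2\int\Phi(x)\otimes\Phi(x)\,d\alpha(x),\qquad K_A(x,x')=L\langle\Phi(x),A\Phi(x')\rangle .$$
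If $\alpha$ is a probability measure, then
$$\operatorname{Tr}S_\alpha=1,\qquad \iint K_AK_{A'}\,d\alpha\,d\alpha=\operatorname{Tr}(S_\alpha AS_\alpha A').\tag{3}$$

Let $\mathcal D$ be the set of probability measures with density at most $\kappa$ relative to the uniform law on $B_L$. Let $d_W$ be the 1-Wasserstein distance. The next lemma says that $S_\alpha$ has effective rank $O(L^2)$ and depends only on the coarse shape of $\alpha$.

**Lemma 1.** *Let $L\ge1$ and $\alpha\in\mathcal D$.*

*(a) $\|S_\alpha\|\le C$ and $\|S_\alpha\|_2\le C$.*

*(b) $\operatorname{Tr}S_\alpha(S_\alpha+\lambda)^{-1}\le50$ for $\lambda\ge4^{-6L}$.*

*(c) Suppose that a probability measure $\alpha'$ gives mass at most $D'/L^3$ to every unit cube, and that $d_W(\alpha',\alpha)\le w'L$. Then for all $s\ge1$,*
$$\|S_{\alpha'}-S_\alpha\|_2^2\le C\big(w'^2s^4+(1+D')/s\big).$$

The proof is in Appendix 3.

## 4. Long-Range Likelihood Algorithm

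The algorithm uses constants $\lambda,\tau,h,w\in(0,1)$ and $J\ge1$. They depend only on $\varepsilon$ and $\kappa$, and are chosen in Section 5.1.

### 4.1. Likelihood of a Continuous Array

Imagine a continuum of microphones with law $\alpha$ in a diffuse field, with white noise of level $\lambda$. The geometry enters its log-likelihood through a quadratic form with kernel $\lambda^{-1}K_{(S_\alpha+\lambda)^{-1}}$, and through the log-determinant $\mathcal E(S_\alpha)$, where
$$\mathcal E(S)=\operatorname{Tr}\log(1+S/\lambda).$$
We evaluate this form on the distant pairs of the actual array. Here $\lambda$ is a tuning constant, unrelated to the true noise. We first approximate the kernel by one with controlled decay.

**Lemma 2.** *There is $\Lambda=\Lambda(\lambda,\kappa)\ge1$ such that, for all $L\ge1$ and $\alpha\in\mathcal D$, some self-adjoint $A=A_\alpha$ satisfies*
$$\|A\|\le2/\lambda,\qquad\|A-(S_\alpha+\lambda)^{-1}\|_2\le\lambda,$$
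$$|K_A(x,x')|+|\nabla K_A(x,x')|\le\frac{\Lambda L}{1+|x-x'|}\qquad(x,x'\in B_{2L}).$$

Appendix 3 constructs $A$. We set
$$r_\alpha(y,y')=K_A(y,y')\,1\{|y-y'|\ge\tau L\},\qquad\text{so that }|r_\alpha|\le\Lambda/\tau .$$

### 4.2. Projection of the Weights

Consider a block of $n$ microphones and candidate positions $Y=(y_1,\dots,y_n)$. Let $\mathcal W$ be the convex set of symmetric $n\times n$ matrices with zero diagonal and operator norm at most $JL$.

Call $(Y,\alpha)$ *regular* for snapshot $t$ if the matrix $(r_\alpha(y_i,y_j))$ is within Frobenius distance $\lambda n$ of $\mathcal W$. In that case let $W_t$ be its projection onto $\mathcal W$, and otherwise let $W_t=0$. With $z_t$ restricted to the block, define
$$\mathcal L_t(Y,\alpha)=\frac{L}{\lambda n^2}\,z_t^{\mathsf T}W_tz_t-\mathcal E(S_\alpha),\qquad \mathcal L=\frac1T\sum_t\mathcal L_t .$$

### 4.3. Search and Alignment

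In physical units, let $\mathcal G$ be the cubic grid of mesh $h/(2k)$ in $B_{2a}$. Let $\mathcal N\subset\mathcal D$ be a $wa$-net for $d_W$, of size depending only on $w$ and $\kappa$. A pair $(Y,\alpha)\in\mathcal G^n\times\mathcal N$ is *admissible* if the empirical measure of $Y$ is within $2wa$ of $\alpha$. The estimate for the block is the configuration $\hat Y$ of an admissible pair that maximizes $\mathcal L$.

For the whole array, fix $n_0\le N$ and partition the microphones into groups $G_1,G_2,\dots$ with sizes in $[n_0,2n_0)$. If there is only one group, it is the block. Otherwise:

1. Compute an estimate $Y^j$ on each block $G_1\cup G_j$, $j\ge2$.
2. Find the rigid motion $f_j$ that minimizes $\sum_{i\in G_1}\rho(k(f_jy_i^j-y_i^2))$.
3. Let $\hat X$ equal $Y^2$ on $G_1$ and $f_jY^j$ on $G_j$.

## 5. Theoretical Guarantees for Microphone Calibration

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C_*=C_*(\varepsilon,\kappa)$ with the following property. If*
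$$L\ge C_*,\qquad C_*\log^2L\le n_0\le\min(N,L^2),\qquad T\ge C_*\frac{L^2}{n_0}\log L,$$
*then $\mathbb E\operatorname{err}(X,\hat X)\le\varepsilon$ for all placement laws, fields and noise variances allowed in Section 3.1.*

The largest choice of $n_0$ gives the recording length $T\asymp(1+L^2/N)\log L$. The search examines $L^{O(n_0)}$ candidates per block, so smaller groups trade recording length for computation.

### 5.1. Proof of Theorem 1

We use two results. The first says that if the plane waves composed with a map nearly solve the Helmholtz equation, then the map is nearly rigid. The displacement error does not accumulate, however many wavelengths the region spans.

**Theorem 2.** *For all $\delta,v>0$ there are $\delta'>0$ and $L_0$ with the following property. Let $L\ge L_0$, and let $\Omega\subset B_L$ be open and convex with volume at least $vL^3$. Suppose that $F:\Omega\to H$ solves $\Delta F+F=0$ and*
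$$\operatorname{avg}_\Omega\operatorname{dist}(F,\mathcal M)^2\le\delta'.$$
*Then $\operatorname{avg}_\Omega\|F-\Phi\circ g\|^2\le\delta$ for some rigid motion $g$.*

Appendix 1 contains the proof. The second result replaces any labelling of a small random sample by a randomized labelling of the whole space.

**Lemma 3.** *Let $x_1,\dots,x_n$ be independent with law $\mu$. Let $\mathcal G$ be a set of labels and $\mathcal T$ a family of measurable functions $\psi(x,y)\in[-1,1]$, both of size at most $e^\ell$ with $\ell\ge1$. For $Y\in\mathcal G^n$, let $\nu_Y$ be the empirical measure of the pairs $(x_i,y_i)$. Then*
$$\mathbb E\max_Y\ \inf_\nu\ \max_{\psi\in\mathcal T}\Big|\int\psi\,d(\nu-\nu_Y)\Big|\le C(\ell^2/n)^{1/4},$$
*where $\nu$ ranges over probability measures with first marginal $\mu$.*

Appendix 2 contains the proof.

It suffices to bound the expected error by $C\varepsilon$. We first treat one block, of size $n\in[n_0,4n_0)$, and write $X$ for its positions. Steps 1–3 concern a fixed snapshot. Put
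$$S=S_\mu,\qquad Q=Q_t,\qquad q=K_Q,\qquad \ell_0=\lambda^{-1}\operatorname{Tr}(SQ)-\mathcal E(S).$$
By (3) and Lemma 1, $\|q\|_{L^2(\mu\otimes\mu)}\le C$. For a measure $\nu$ on pairs $(x,y)$, put $\operatorname{err}(\nu)=\inf_g\int\rho(y-gx)\,d\nu$.

**Choice of constants.** By Theorem 2 and (1), there is $v_0=v_0(\varepsilon,\kappa)>0$ such that the following holds for large $L$. For any $\nu$ with first marginal $\mu$ and any solution of $\Delta F+F=0$,
$$\int\|F(x)-\Phi(y)\|^2d\nu\le4v_0\quad\Longrightarrow\quad\operatorname{err}(\nu)\le\varepsilon.\tag{4}$$
We choose the constants in this order.

1. Take $\lambda$ so small that $c_1v_0^2\log(1/\lambda)\ge1/\varepsilon$ and $\ell_0\ge1/\varepsilon$, where $c_1=c_1(\kappa)$ appears in (10). The second condition can be met because $\operatorname{Tr}(SQ)\ge1/\kappa$, while Lemma 1 gives $\mathcal E(S)\le50(1+\log(1+C/\lambda))$ for large $L$.
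2. Take $\tau=h^2=c(\lambda/\Lambda)^2$, with $c$ small enough for (11). Put $D=(\Lambda/\lambda\tau)^6$.
3. Take $w$ small and $J$ large, and finally $C_*$ large.

We write $o(1)$ for quantities that the choices in item 3 make uniformly as small as desired.

Concavity of the log-determinant gives, for positive trace-class operators,
$$\mathcal E(S_2)\le\mathcal E(S_1)+\operatorname{Tr}\big((S_1+\lambda)^{-1}(S_2-S_1)\big).\tag{5}$$
If the two traces are equal, we may subtract $\lambda^{-1}I$ from the resolvent. This yields
$$|\mathcal E(S_2)-\mathcal E(S_1)|\le\lambda^{-2}\max_i\|S_i\|_2\,\|S_2-S_1\|_2.\tag{6}$$

**Step 1: wrong labellings of a continuous array score badly.** Let $\alpha\in\mathcal D$. Let $\nu$ be a probability measure on $B_L\times\mathcal G$ with marginals $\mu$ and $\beta$, where $d_W(\beta,\alpha)\le3wL$. Put
$$I(\nu)=\iint r_\alpha(y,y')\,q(x,x')\,d\nu\,d\nu .$$
We claim that
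$$\lambda^{-1}I(\nu)-\mathcal E(S_\alpha)\le\ell_0+C-\varepsilon^{-1}1\{\operatorname{err}(\nu)>\varepsilon\}.\tag{7}$$

*Removing heavy labels.* Call $y\in\mathcal G$ heavy if $\beta(y)>D/L^3$, and light otherwise. Given a heavy $y$, the conditional density of $x$ is at most $C/D$. So $m_y=\mathbb E_\nu[\Phi(x)\mid y]$ satisfies
$$\|m_y\|^2\le\sup_{x'}\mathbb E_\nu\big[|x-x'|^{-1}\mid y\big]\le CD^{-1/3}.$$
The function $x'\mapsto\mathbb E_\nu[q(x,x')\mid y]$ has squared $L^2(\mu)$ norm $\langle Qm_y,SQm_y\rangle\le CD^{-1/3}$. Hence the pairs with a heavy label contribute at most $C(\Lambda/\tau)D^{-1/6}=C\lambda$ to $I(\nu)$.

Couple $\beta$ and $\alpha$ optimally, and let $\beta''\le\alpha$ be the image of the heavy part of $\beta$. Let $\alpha'$ be the sum of $\beta''$ and the light part of $\beta$. This probability measure gives mass at most $CDh^{-3}/L^3$ to each unit cube, and $d_W(\alpha',\alpha)\le3wL$. By Lemma 1(c) and (6), the operator $S'=S_{\alpha'}$ satisfies
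$$\|S'-S_\alpha\|_2=o(1),\qquad\|S'\|_2\le C,\qquad\mathcal E(S')=\mathcal E(S_\alpha)+o(1).\tag{8}$$

*Restoring nearby pairs.* We have
$$\iint_{|y-y'|<\tau L}\frac{L^2}{(1+|y-y'|)^2}\,d\alpha'\,d\alpha'\le C\tau+o(1).$$
To see this, put $u=|y-y'|/L$ and $s=w^{1/4}\le\tau$. Pairs with $u<s$ contribute at most $CDh^{-3}(s+1/L)$. On the other pairs, the integrand is at most $\min(s^{-2},u^{-2})(2-u/\tau)_+$. This function of $u$ is $Cs^{-3}$-Lipschitz, so its integral is within $Cw/s^3$ of its $\alpha\otimes\alpha$ integral, which is at most $C\tau$.

By Lemma 2 and Cauchy–Schwarz, replacing $r_\alpha$ by $K_A$ on light pairs therefore changes $I(\nu)$ by at most $C\lambda$.

*Passing to operators.* Define $U,V:H\to L^2(\nu)\oplus L^2(\beta'')$ by
$$Uf=L\big(1_{y\text{ light}}\langle\Phi(y),f\rangle,\ \langle\Phi(y),f\rangle\big),\qquad Vf=L\big(\langle\Phi(x),f\rangle,\ 0\big).$$
Then $U^*U=S'$ and $V^*V=S$. We have shown that
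$$I(\nu)\le\operatorname{Tr}(UAU^*\,VQV^*)+C\lambda .$$
The operator $E=A-(S'+\lambda)^{-1}$ satisfies $\|E\|\le3/\lambda$. By (8) and the resolvent identity, $\|E\|_2\le\lambda+o(1)$. Thus
$$\|UEU^*\|_2\le\|ES'\|_2\le\|E\|_2\|S_\alpha\|+\|E\|\,\|S'-S_\alpha\|_2\le C\lambda .$$

Put $\Gamma=VV^*$ and $\Gamma'=UU^*$. We have $U(S'+\lambda)^{-1}U^*=1-\lambda(\Gamma'+\lambda)^{-1}$ and $VQV^*\ge\Gamma/\kappa$. Hence the left side of (7) is at most $\ell_0+C-\Xi$, where
$$\Xi=\kappa^{-1}\operatorname{Tr}\big((\Gamma'+\lambda)^{-1}\Gamma\big)+\mathcal E(\Gamma')-\mathcal E(\Gamma).$$
The unknown field does not appear in $\Xi$.

*Bounding $\Xi$.* Let $P=\Gamma(\Gamma+\lambda)^{-1}$ and $M=\Gamma'^{1/2}(1-P)\Gamma'^{1/2}$. Then
$$\Xi\ge\mathcal E(\Gamma'+\Gamma/\kappa)-\mathcal E(\Gamma)\ge\mathcal E(M)+\mathcal E(\Gamma/\kappa)-\mathcal E(\Gamma)\ge\mathcal E(M)-50\kappa.\tag{9}$$
The first inequality is (5). The second uses multiplicativity of determinants and $(\Gamma/\kappa+\lambda)^{-1}\ge(1-P)/\lambda$. The third uses (5) and Lemma 1(b).

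Put $v=\operatorname{Tr}M\in[0,1]$. Since $0\le M\le\Gamma'$, we have $\|M\|_2^2\le C_2$ for some $C_2=C_2(\kappa)\ge1$. For $m\ge0$ and $s\ge1$, concavity gives
$$\log(1+m/\lambda)\ge s^{-1}\min(m,s)\log(1/\lambda)\ge s^{-1}(m-m^2/s)\log(1/\lambda).$$
Applying this to the eigenvalues of $M$, with $s=2C_2/v$ when $v>0$, we obtain
$$\mathcal E(M)\ge c_1v^2\log(1/\lambda).\tag{10}$$
If $v\ge v_0$, then (7) follows from (9) and (10).

Suppose that $v<v_0$. Let $\Psi(x,y)=1_{y\text{ light}}\Phi(y)$, and apply $P$ to each coordinate of this $H$-valued function. The result is
$$F(x)=L^2\int\langle\Phi(x),(S+\lambda)^{-1}\Phi(x')\rangle\,\Psi(x',y')\,d\nu(x',y'),$$
which solves $\Delta F+F=0$. In $L^2(\nu;H)$ we have $\langle P\Psi,\Psi\rangle=\operatorname{Tr}(P\Gamma')=1-v$. Since $P^2\le P\le1$, it follows that $\|F-\Psi\|^2\le v$, and that the heavy labels have mass $1-\|\Psi\|^2\le v$. So (4) gives $\operatorname{err}(\nu)\le\varepsilon$, and (7) follows from (9).

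**Step 2: a finite array.** Let $\bar{\mathcal L}_t=\mathbb E[\mathcal L_t\mid X]$. Since $W_t$ has zero diagonal,
$$\bar{\mathcal L}_t(Y,\alpha)=\frac1{\lambda n^2}\sum_{i\ne j}(W_t)_{ij}\,q(x_i,x_j)-\mathcal E(S_\alpha).$$
Define
$$\xi_t=\max_{(Y,\alpha)\text{ admissible}}\Big(\bar{\mathcal L}_t(Y,\alpha)-\ell_0+\varepsilon^{-1}1\{\operatorname{err}(X,Y)>2\varepsilon\}\Big)_+ .$$
We claim that $\mathbb E\xi_t\le C$.

Irregular pairs contribute nothing, because their score is at most $0\le\ell_0-1/\varepsilon$. Let $q_X$ be the matrix $(q(x_i,x_j))$ with its diagonal set to zero, so that $\mathbb E\|q_X\|_F^2\le Cn^2$. For regular pairs, replacing $W_t$ by $(r_\alpha(y_i,y_j))$ changes the score by at most $\|q_X\|_F/n$.

Next replace $q$ by its truncation $\tilde q$ at the levels $\pm\Lambda/(\lambda\tau)$. This changes the score by at most $\|q_X\|_F^2/n^2$. It changes $\lambda^{-1}I(\nu)$ by at most $C$, for every $\nu$ with first marginal $\mu$.

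Consider three families of functions of $(x,y)\in B_L\times\mathcal G$:

- $r_\alpha(y,y')\tilde q(x,x')$, indexed by $(\alpha,x',y')\in\mathcal N\times B_L\times\mathcal G$;
- $\rho(y-gx)$, indexed by rigid motions $g$;
- $f(y/L)$, indexed by 1-Lipschitz functions on $B_2$ with $f(0)=0$.

All are bounded by $C_\varepsilon$. Since $q$ is $\kappa L$-Lipschitz in $x'$, they have a uniform net of any fixed accuracy with at most $L^{10}$ elements, once $L$ is large. By Lemma 3, with probability $1-o(1)$, every $Y$ has a measure $\nu$ whose integrals of all these functions are within $\min(\lambda,\varepsilon,w)$ of those of $\nu_Y$.

On this event, the double integrals of $r_\alpha\tilde q$ under $\nu$ and $\nu_Y$ differ by at most $2\lambda$, as one sees by changing one factor at a time. Admissibility gives $d_W(\beta,\alpha)\le3wL$. Also, $\operatorname{err}(X,Y)>2\varepsilon$ implies $\operatorname{err}(\nu)>\varepsilon$, because $k_t\ge k$. So (7) applies. Off this event the truncated scores are at most $C_\varepsilon$, and contribute $o(1)$ in expectation. This proves the claim.

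**Step 3: the true configuration scores well.** Let $\bar x$ be the grid point nearest to $x$, and let $\alpha_0\in\mathcal N$ be within $wL$ of $\mu$. Write $A=A_{\alpha_0}$ and $r=r_{\alpha_0}$. Empirical measures on the unit ball converge in $d_W$ uniformly in the underlying law, so $(\bar X,\alpha_0)$ is admissible with probability $1-o(1)$. We claim that
$$\xi_t'=\big(\ell_0-\bar{\mathcal L}_t(\bar X,\alpha_0)\big)_+\qquad\text{satisfies}\qquad\mathbb E\xi_t'\le C.$$

Lemma 2 gives
$$\iint\big(r(\bar x,\bar x')-K_A(x,x')\big)^2d\mu\,d\mu\le C\Lambda^2(h^2+\tau+1/L)\le\lambda^2/8.\tag{11}$$
Lemma 1(c) gives $\|A-(S+\lambda)^{-1}\|_2\le\lambda+o(1)$ and $\mathcal E(S_{\alpha_0})=\mathcal E(S)+o(1)$. By (3) and Lemma 1(b),
$$\iint r(\bar x,\bar x')q(x,x')\,d\mu\,d\mu\ge\operatorname{Tr}\big(S(S+\lambda)^{-1}SQ\big)-C\lambda\ge\operatorname{Tr}(SQ)-C\lambda .$$
The corresponding average over pairs of microphones has variance at most $C_\varepsilon/n$. If $(\bar X,\alpha_0)$ is regular, passing to $W_t$ costs at most $\|q_X\|_F/n$. By Cauchy–Schwarz, the irregular case costs at most $C_\varepsilon\mathbb P(\text{irregular})^{1/2}$ in expectation. It remains to show that this probability is $o(1)$.

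Let $p$ be the matrix $(K_A(x_i,x_j))$ with its diagonal set to zero. The integrand in (11) is at most $C\Lambda^2L^2/|x-x'|^2$, so it is bounded in $L^{5/4}(\mu\otimes\mu)$ uniformly in $L$. Truncation and Chebyshev's inequality then show that $(r(\bar x_i,\bar x_j))$ is within Frobenius distance $\lambda n/2$ of $p$, with probability $1-o(1)$.

We have $|K_A|\le2L/\lambda$ and $\sup_x\int K_A(x,\cdot)^2d\mu\le C/\lambda^2$. The integral of $K_A$ around a 4-cycle is $L^{-2}\operatorname{Tr}(SA)^4\le C\lambda^{-4}L^{-2}$. Counting closed walks and using $n\le4L^2$ gives
$$\mathbb E\operatorname{tr}p^4\le C\lambda^{-4}(n^4L^{-2}+n^3+n^2L^2)\le C\lambda^{-4}n^2L^2 .$$
Clip the eigenvalues of $p$ at $\pm JL/2$, and then erase the diagonal. The result lies in $\mathcal W$, at squared Frobenius distance at most $4\operatorname{tr}p^4/(JL)^2$ from $p$. The distance exceeds $\lambda n/2$ with probability at most $C\lambda^{-6}J^{-2}=o(1)$. This proves the claim.

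**Step 4: a finite recording.** From now on $L=ka$. We show that
$$\mathbb E\max_{\mathcal G^n\times\mathcal N}\big|\mathcal L-\mathbb E[\mathcal L\mid X]\big|\le C.\tag{12}$$
Let $\Sigma_t$ be the covariance matrix (2). The difference in (12) is
$$\sum_tc_t\big(z_t^{\mathsf T}W_tz_t-\operatorname{tr}W_t\Sigma_t\big),\qquad 0<c_t\le\frac{2L}{\lambda n^2T},$$
where $\|W_t\|\le2JL$ and $\|W_t\|_F\le C_\varepsilon n$. There are at most $L^{4n}$ candidates. Put $u=L^2\log L/(nT)\le1/C_*$.

Let $b=J/\lambda$ and $\Sigma_t''=(\Sigma_t-2\kappa-b)_+$. The diagonal entries of $\Sigma_t$ are at most $2\kappa$. By Weyl's inequality and $(s-b)_+\le s^2/b$,
$$\mathbb E\operatorname{tr}\Sigma_t''\le\mathbb E\|q_X\|_F^2/(bL^2)\le Cn^2/(bL^2).$$
Given $X$, write $z_t=z_t'+z_t''$ as a sum of independent Gaussian vectors, where $z_t''$ has covariance $\Sigma_t''$. The covariance of $z_t'$ has norm at most $2\kappa+b$. The sum splits into three parts.

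- For the centred terms quadratic in $z'$, use the standard inequality
$$\mathbb P\big(|\zeta^{\mathsf T}Z\zeta-\operatorname{tr}Z|>2\|Z\|_F\sqrt s+2\|Z\|s\big)\le2e^{-s},$$
valid for a standard Gaussian vector $\zeta$ and a symmetric matrix $Z$. A union bound shows that their expected maximum is at most $C_\varepsilon(\sqrt u+u)$.
- Given $X$ and $z''$, the cross terms are Gaussian with variance at most $C_\varepsilon L^2\sum_tc_t^2|z_t''|^2$. Their expected maximum is at most $C_\varepsilon\sqrt u$.
- The centred terms quadratic in $z''$ are bounded by $2JL\sum_tc_t(|z_t''|^2+\operatorname{tr}\Sigma_t'')$ for all candidates at once. This has mean at most $CJ/(\lambda b)=C$.

This proves (12).

**Step 5: conclusion.** If $(\bar X,\alpha_0)$ is admissible, the maximizer scores at least as well as it does. Hence
$$\varepsilon^{-1}1\{\operatorname{err}(X,\hat Y)>2\varepsilon\}\le\frac1T\sum_t(\xi_t+\xi_t')+2\max\big|\mathcal L-\mathbb E[\mathcal L\mid X]\big| .$$
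Taking expectations shows that each block has expected error at most $C\varepsilon$.

Suppose that there are several groups. Let $e_j$ be the error on $G_1\cup G_j$, attained by the motion $g_j$. Since $\sqrt\rho$ satisfies the triangle inequality, the affine map $\phi_j=k(f_jg_j-g_2)$ satisfies
$$\operatorname{avg}_{i\in G_1}\rho(\phi_j(x_i))\le C(e_j+e_2).$$
Slabs form a Vapnik–Chervonenkis class, and those of width $ca$ have $\mu$-mass at most $1/4$. So with probability $1-o(1)$, none of them contains more than half of $G_1$.

For an affine map $\phi$ and a small constant $c'$, the points of $B_a$ where $|\phi|<c'\sup_{B_a}|\phi|$ lie in such a slab. It follows that $\sup_{B_a}\rho(\phi_j)\le C(e_j+e_2)$. Using the motion $g_2$ for the whole array gives $\operatorname{err}(X,\hat X)\le C\operatorname{avg}_j(e_j+e_2)$ on this event. The expected error is therefore at most $C\varepsilon$. ∎

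## 6. Related Methods

### 6.1. Localization from Distances

Javanmard and Montanari [4] bound the error of semidefinite localization from local distances. Arias-Castro and Vishwanath [5] prove stability for lateration and stress minimization. Criscitiello [6] and Yan and Zhao [7] show that the s-stress with complete exact data has a benign landscape once the dimension is raised. Like [2], these results start from measured distances, so they do not apply in the regime of Section 2.

### 6.2. Noise Correlations and Likelihood Methods

Sabra et al. [8] and Naughton et al. [9] localize hydrophones from ambient noise correlations. Garnier and Papanicolaou [10] analyse when the correlation of a pair reveals its travel time if the noise is not isotropic. Maximizing a Gaussian likelihood over latent positions is the idea of Lawrence's latent variable model [11]. We know of no earlier matching bounds on the recording length for passive calibration, even in an ideal diffuse field.

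### 6.3. Sources of the Techniques

Theorem 2 is modelled on the rigidity theorem of Friesecke, James and Müller [12], which concerns gradients close to rotations. Its proof uses velocity averaging [13] and a compactness argument across scales in the style of Avellaneda and Lin [14].

Lemma 3 combines known ideas: sampling for dense optimization problems [15], the duality proof of the dense model theorem [16, 17], and Maurey's sparsification [18]. Lemma 1(a) is the classical Agmon–Hörmander estimate [19].

## 7. Optimality Analysis

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c_*>0$ with the following property. Let $L\ge1/c_*$ and $N\ge6/\varepsilon$. Let $\mu$ be uniform on $B_a$, and let all $\sigma_{ti}=1$. Then every estimator satisfies*
$$\mathbb P\big(\operatorname{err}(X,\hat X)\le1-\varepsilon\big)\le\varepsilon$$
*in each of the following cases.*

*(a) The field is diffuse and $T\le c_*(1+L^2/N)\log L$.*

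*(b) $N\le c_*\log L$, all $k_t=k$, and $T$ is arbitrary. Here all $Q_t$ equal a suitable operator between $I/2$ and $2I$, which may depend on the estimator but not on $X$.*

Thus the recording length in Theorem 1 has the optimal order, and the required number of microphones is optimal up to a factor $\log L$.

### 7.1. Proof of Theorem 3

Fix $Y$. If $\operatorname{err}(X,Y)\le1-\varepsilon$, then some rigid motion brings at least $\varepsilon N$ of the points $y_i$ within $1/k$ of the corresponding $x_i$. There are at most $2^N$ index sets. For each, the possible images of these points have a $1/k$-net of size $CL^6$. So for large $L$,
$$\mathbb P(\operatorname{err}(X,Y)\le1-\varepsilon)\le2^NCL^6(8/L^3)^{\varepsilon N}\le L^{-\varepsilon N}.$$
Suppose that the law of the data given $X$ has mean divergence at most $\mathcal I$ from some fixed law. Fano's inequality then bounds the success probability by
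$$\frac{\mathcal I+\log2}{\varepsilon N\log L}.\tag{13}$$
The matrix $\Gamma_X=(\operatorname{sinc}(k_t|x_i-x_j|))$ satisfies $\mathbb E\|\Gamma_X-I\|_F^2\le CN^2/L^2$.

(a) Compare each snapshot with white noise of variance 2. The eigenvalues $u_j$ of $(\Gamma_X-I)/2$ are at least $-1/2$ and sum to zero. The divergence is
$$\tfrac12\sum_j\big(u_j-\log(1+u_j)\big)\le\min\Big(N,\sum_ju_j^2\Big).$$
So $\mathcal I\le CTN\min(1,N/L^2)\le Cc_*N\log L$, and (13) applies.

(b) Let $m=\lceil6L\rceil$. Let $H_m\subset H$ be the space of polynomials of degree less than $m$, which has dimension $m^2$. Take $Q=I+G$, where $G$ is a Gaussian orthogonal ensemble on $H_m$ with off-diagonal variance $1/(25m^2)$, independent of $X$. Then $\|G\|\le1/2$ with probability tending to one as $L\to\infty$.

Give the estimator the exact matrix $(\langle\Phi(kx_i),Q\Phi(kx_j)\rangle)$, from which it can simulate any number of snapshots. Given $X$, this matrix has the law of
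$$\Gamma_X+\tilde\Gamma^{1/2}G_N\tilde\Gamma^{1/2}.$$
Here $G_N$ is an $N\times N$ ensemble with the same variance, and $\tilde\Gamma$ is the Gram matrix of the vectors $\Phi(kx_i)$ projected onto $H_m$.

By the Taylor bound in Appendix 3, $\|\tilde\Gamma-\Gamma_X\|\le N4^{-m}$. Hence $\|\tilde\Gamma-I\|\le1/2$ with probability tending to one. On this event, the formula for the divergence between Gaussian laws bounds the divergence from the law of $I+G_N$ by
$$CN^2+Cm^2\|\Gamma_X-I\|_F^2 .$$
Off the event, replace the data by $I+G_N$, which changes the success probability by a vanishing amount. Now (13) applies with $\mathcal I\le CN^2\le Cc_*N\log L$. Averaging over the matrices $G$ with $\|G\|\le1/2$ gives the required $Q$. ∎

### 7.2. Independence of the Field and the Array

The field cannot be allowed to depend on $X$ in Theorem 1. If $N\ll L$, then with high probability $\|\Gamma_X-I\|\le1/2$ at all the wavenumbers. Let $Q_t$ be the inverse of $\sum_i\Phi(k_tx_i)\otimes\Phi(k_tx_i)$ on its range, and the identity on the orthogonal complement. Then $I/2\le Q_t\le2I$, and the field at the microphones is white noise.

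So a small array does not determine its geometry in the deterministic sense. It can be calibrated because a field fixed in advance misleads only a small proportion of the possible placements.

## 8. Conclusions

A randomly placed three-dimensional array can be calibrated to a fraction of a wavelength from order $(1+L^2/N)\log L$ snapshots of ambient noise, and no smaller order suffices. Neither measurable distances nor the diffuse coherence law is needed.

The guarantee concerns information, and several questions remain. Its constants come partly from compactness and are not explicit. It allows a small fraction of misplaced microphones, and it does not cover planar arrays. We do not know whether a polynomial-time algorithm can reach the optimal recording length, or whether order $\log L$ microphones suffice.

## Appendix 1. Proof of Theorem 2

For balls about a fixed centre, which we take as the origin, put
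$$d(R)=\operatorname{avg}_{B_R}\operatorname{dist}(F,\mathcal M)^2,\qquad e(R)=\inf_g\operatorname{avg}_{B_R}\|F-\Phi\circ g\|^2 .$$
Each rigid motion $g$ acts on $H$ by a unitary map that sends $\Phi(x)$ to $\Phi(gx)$. So we may always normalize a chosen $g$ to be the identity.

**Step 1: one scale.** *Fix $R$. If solutions $F_n$ have $d(2R)\to0$, then $e(R)\to0$.*

We have $\|F_n\|\le1+\operatorname{dist}(F_n,\mathcal M)$. By interior elliptic estimates, the $F_n$ are uniformly Lipschitz on $B_{3R/2}$. Hence $\|F_n-\Phi\circ f_n\|\to0$ uniformly on $B_R$ for suitable maps $f_n$.

Normalize $f_n(0)=0$. Applying (1) along segments shows that the $f_n$ are uniformly bounded. By Arzelà–Ascoli, every subsequence of $F_n$ has a further subsequence that converges uniformly to a solution of the form $\Phi\circ f$. The map $f$ is smooth because $\Phi$ is an embedding. The equation reads
$$i\theta\cdot\Delta f-|Df^{\mathsf T}\theta|^2+1=0\qquad\text{for all }\theta .$$
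So $Df$ is orthogonal everywhere, and $f$ is a rigid motion by Liouville's theorem.

**Notation for Steps 2 and 3.** Choose a measurable displacement $\phi$ with $\|F(x)-\Phi(x+\phi(x))\|\le2\operatorname{dist}(F(x),\mathcal M)$. Put
$$b(x,\theta)=e^{-i\theta\cdot x}F(x)(\theta)-1=e^{i\theta\cdot\phi(x)}-1+\eta(x,\theta).$$
Then $\|\eta(x,\cdot)\|\le2\operatorname{dist}(F(x),\mathcal M)$. The Helmholtz equation becomes
$$\theta\cdot\nabla b=\tfrac i2\Delta b.\tag{14}$$

**Step 2: growth.** *There is an absolute $C_0\ge1$ such that, if $R\ge1$ and $d(5R)\le1$,*
$$e(4R)\le C_0\big(e(R)+\sqrt{d(5R)}+1/R\big).$$

Normalize so that $\operatorname{avg}_{B_R}\|F-\Phi\|^2\le e(R)+1/R$. We show that the nonnegative function $v(x,\theta)=1-\cos(\theta\cdot\phi(x))$ is, on average, transported along rays.

Let $\chi$ be a smooth probability density on $B_{R/2}$ with $\chi\le CR^{-3}$ and $|\Delta\chi|\le CR^{-5}$. Fix $x\in B_{9R/2}$. Let $\Theta_x$ be the set of directions $\theta$ for which $x'=x-(x\cdot\theta)\theta$ lies in $B_{R/2}$. It contains a spherical cap of angular radius $1/9$.

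For $\theta\in\Theta_x$, convolve (14) with $\chi$ and integrate from $x'$ to $x$. This gives
$$|b*\chi(x,\theta)-b*\chi(x',\theta)|\le CR^{-1}\operatorname{avg}_{B_{5R}}|b(\cdot,\theta)| .$$
Since $\operatorname{Re}b=-v+\operatorname{Re}\eta$, we get
$$v*\chi(x,\theta)\le C\operatorname{avg}_{B_R}v(\cdot,\theta)+C\operatorname{avg}_{B_{5R}}\big(|\eta(\cdot,\theta)|+R^{-1}|b(\cdot,\theta)|\big).\tag{15}$$
We have $\int v\,d\theta=\frac12\|\Phi(x+\phi)-\Phi(x)\|^2$. So the integral of the right side of (15) over the sphere is at most $C(e(R)+\sqrt{d(5R)}+1/R)$.

On any cap of radius $1/9$, we have $\int(1-\cos\theta\cdot\phi)\,d\theta\ge c\rho(\phi)$. This follows from Taylor's formula for small $\phi$, from the Riemann–Lebesgue lemma for large $\phi$, and from continuity and positivity in between. So the integral of the left side of (15) over $\Theta_x$ is at least $c\,(\rho(\phi)*\chi)(x)$.

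Averaging over $x\in B_{9R/2}$ bounds $\operatorname{avg}_{B_{4R}}\rho(\phi)$. By (1), this proves the claim.

**Step 3: improvement.** *For every $\gamma>0$ there is $\delta_1\in(0,1)$ such that, if $0<\delta\le\delta_1$ and $R\ge1/\delta_1$,*
$$e(4R)\le\delta\ \text{ and }\ d(4R)\le\delta_1\delta\quad\Longrightarrow\quad e(2R)\le\gamma\delta .$$

Otherwise there is a sequence of counterexamples with $\delta_n\to0$, $R_n\to\infty$ and $d(4R_n)/\delta_n\to0$. Normalize so that $\operatorname{avg}_{B_{4R_n}}\|F_n-\Phi\|^2\le2\delta_n$. The functions
$$\beta_n(x,\theta)=\delta_n^{-1/2}\,b_n(R_nx,\theta)$$
are bounded in $L^2(B_4\times\mathbb S^2)$. By (14), they are annihilated by $\mathcal P_n=\theta\cdot\nabla-\frac{i}{2R_n}\Delta$. Caccioppoli's inequality for $F_n-\Phi$ shows that $R_n^{-1}\nabla\beta_n$ is bounded in $L^2(B_3\times\mathbb S^2)$.

Take $\chi\in C_c^\infty(B_3)$ equal to one on $B_2$. Then $\chi\beta_n$ and $\mathcal P_n(\chi\beta_n)$ are bounded in $L^2$. The symbol of $\mathcal P_n$ is $i(\theta\cdot\xi+|\xi|^2/2R_n)$, and $\theta\cdot\xi$ is uniform on $[-|\xi|,|\xi|]$. Therefore
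$$\int\frac{d\theta}{1+(\theta\cdot\xi+|\xi|^2/2R_n)^2}\le\frac{\pi}{2|\xi|}.$$
By Cauchy–Schwarz in $\theta$ and Plancherel's theorem, the moments $\int(1,\theta)\chi\beta_n\,d\theta$ are bounded in the Sobolev space $H^{1/2}(\mathbb R^3)$. They are thus precompact in $L^2(B_2)$.

Define $\mathbf m(\phi)=\int(1,\theta)(e^{i\theta\cdot\phi}-1)\,d\theta\in\mathbb C^4$. Its first component is $\operatorname{sinc}|\phi|-1$, and
$$\mathbf m(\phi)=(0,i\phi/3)+O(|\phi|^2),\qquad|\mathbf m(\phi)|^2\ge c\rho(\phi).$$
Write $\tilde\phi_n(x)=\phi_n(R_nx)$. The rescaled remainders $\delta_n^{-1/2}\eta_n(R_nx,\theta)$ tend to zero in $L^2$. So, along a subsequence, $\delta_n^{-1/2}\mathbf m(\tilde\phi_n)$ converges almost everywhere on $B_2$ and is dominated by a function in $L^2(B_2)$.

The two properties of $\mathbf m$ now show that $\tilde\phi_n\to0$ and $\delta_n^{-1/2}\tilde\phi_n\to u$ almost everywhere, for some $u\in L^2(B_2;\mathbb R^3)$. Since $|e^{i\theta\cdot\phi}-1|\le C|\mathbf m(\phi)|$, dominated convergence gives
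$$\beta_n\to i\theta\cdot u\qquad\text{in }L^2(B_2\times\mathbb S^2).$$

In the limit, $\mathcal P_n\beta_n=0$ becomes $\theta\cdot\nabla(\theta\cdot u)=0$. So the symmetric gradient of $u$ vanishes, and $u(x)=u_0+Zx$ with $Z$ skew-symmetric. Define the rigid motions
$$g_n(x)=\exp(\delta_n^{1/2}Z/R_n)\,x+\delta_n^{1/2}u_0 .$$
On $B_2$ they satisfy $g_n(R_nx)-R_nx=\delta_n^{1/2}u(x)+O(\delta_n)$. Hence $\operatorname{avg}_{B_{2R_n}}\|F_n-\Phi\circ g_n\|^2=o(\delta_n)$, a contradiction.

**Step 4: iteration and gluing.** Suppose that the theorem fails. Then there are counterexamples $(L_n,\Omega_n,F_n)$ with $L_n\to\infty$ and $\operatorname{avg}_{\Omega_n}\operatorname{dist}(F_n,\mathcal M)^2\to0$. By Blaschke's selection theorem, we may assume that $\Omega_n/L_n$ converges to a convex body. Let $\Omega_\infty$ be its interior.

Fix a ball $B(p,r)$ such that the closure of $B(p,12r)$ lies in $\Omega_\infty$. The Hardy–Littlewood maximal inequality gives centres in $L_nB(p,r)$ for which
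$$\sup_{R\le10rL_n}d(R)\to0 .$$
Take $\gamma=1/(3C_0)$ in Step 3, and fix any $\delta_2\in(0,\delta_1/(3C_0)]$. For large $n$ the supremum is at most $\delta_2^2$, and Step 1 gives $e(1/\delta_2)\le\delta_2$.

Suppose that $1/\delta_2\le R<2rL_n$ and $e(R)\le\delta_2$. Step 2 gives $e(4R)\le3C_0\delta_2$, and Step 3 then gives $e(2R)\le\delta_2$. By induction, $e(R)\le\delta_2$ for some $R\in[2rL_n,4rL_n)$. That ball contains $L_nB(p,r)$. Since $\delta_2$ was arbitrary, there are rigid motions $g_n$ with
$$\operatorname{avg}_{L_nB(p,r)}\|F_n-\Phi\circ g_n\|^2\to0 .$$

Suppose that two such balls overlap, with motions $g_n$ and $g_n'$. By (1), the affine maps $x\mapsto(g_n-g_n')(L_nx)$ tend to zero in measure on the overlap. They therefore tend to zero uniformly on $B_1$. As $\Omega_\infty$ is connected, one sequence $g_n$ serves all such balls, and hence all compact subsets of $\Omega_\infty$.

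The rest of $\Omega_n$ has arbitrarily small relative volume, and there $\|F_n-\Phi\circ g_n\|\le2+\operatorname{dist}(F_n,\mathcal M)$. So $\operatorname{avg}_{\Omega_n}\|F_n-\Phi\circ g_n\|^2\to0$, a contradiction. ∎

## Appendix 2. Proof of Lemma 3

Add the functions $-\psi$ to $\mathcal T$. For $\varphi$ in the convex hull of $\mathcal T$, put $\varphi^*(x)=\max_y\varphi(x,y)$. Then $\sup_\nu\int\varphi\,d\nu=\int\varphi^*d\mu$. Let $\mu_n$ be the empirical measure of the $x_i$. The vectors $(\int\psi\,d\nu)_{\psi\in\mathcal T}$ form a bounded convex set, so the minimax theorem gives, for every $Y$,
$$\inf_\nu\max_\psi\int\psi\,d(\nu_Y-\nu)=\max_\varphi\Big(\int\varphi\,d\nu_Y-\int\varphi^*d\mu\Big)\le\max_\varphi\int\varphi^*\,d(\mu_n-\mu).$$

Given $\varphi$, draw $m$ members of $\mathcal T$ independently according to its convex weights, and let $\varphi'$ be their average. For each $x$, Hoeffding's inequality gives $\mathbb E\max_y|\varphi-\varphi'|\le C\sqrt{\ell/m}$. So some such average satisfies
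$$\int|\varphi^*-\varphi'^*|\,d(\mu+\mu_n)\le C\sqrt{\ell/m}.$$
There are at most $(2e^\ell)^m$ possible averages. By Hoeffding's inequality again, the expected maximum of $\int\varphi'^*\,d(\mu_n-\mu)$ over them is at most $C\sqrt{m\ell/n}$. Take $m=\lceil\sqrt n\rceil$. ∎

## Appendix 3. Proofs of Lemmas 1 and 2

**Lemma 1(a).** Dominate $\alpha$ by the density $L^{-3}\psi(x/L)$, with $\psi\ge0$ a fixed smooth function of compact support. The corresponding operator has the integral kernel $L^2\hat\psi(L(\theta'-\theta))$ on the sphere. Schur's test bounds its norm by $C$, because $\int L^2(1+L|\theta-\theta'|)^{-3}d\theta'\le C$. Also $\|S_\alpha\|_2^2\le\|S_\alpha\|\operatorname{Tr}S_\alpha$.

**Lemma 1(b).** Let $m=\lceil6L\rceil\le7L$. For $|x|\le L$, Taylor's formula puts $\Phi(x)$ within $L^m/m!\le2^{-m}$ of the polynomials of degree less than $m$. On the sphere these form a space of dimension $m^2$. So the eigenvalues of $S_\alpha$ after the first $m^2$ sum to at most $L^24^{-m}$. The normalized trace is then at most $49+4^{-m}/\lambda$.

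**Lemma 1(c).** The difference of two independent uniform directions has density $1/(8\pi|\xi|)$ on $B_2$. With $\omega=\alpha'-\alpha$, this gives
$$\|S_\omega\|_2^2=L^2\iint\operatorname{sinc}^2|x-x'|\,d\omega\,d\omega=\frac{L^2}{8\pi}\int_{|\xi|\le2}\frac{|\hat\omega(\xi)|^2}{|\xi|}\,d\xi .$$
Since $|\hat\omega(\xi)|\le w'L|\xi|$, the frequencies $|\xi|\le s/L$ contribute at most $Cw'^2s^4$.

The Fourier transform of the unit cube is bounded away from zero on $B_2$. By Plancherel's theorem, the other frequencies contribute at most
$$C(L^3/s)\,\|\omega*1_{[0,1]^3}\|_{L^2}^2\le C(1+D')/s.\qquad∎$$

**Lemma 2.** Mollify $\alpha$ at scale $w'L$, with $w'\le1$. This gives a measure $\alpha'$ with density $L^{-3}\psi(x/L)$. Here $\psi\le C$ is supported in $B_2$, and its derivatives are bounded in terms of $w'$.

The proof of Lemma 1(a) gives $\|S_{\alpha'}\|\le C$. By Lemma 1(c), we can choose $w'=w'(\lambda,\kappa)$ so that $\|S_{\alpha'}-S_\alpha\|_2\le\lambda^3/2$. Choose a real polynomial $p$ with
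$$|p(s)-(s+\lambda)^{-1}|\le c\lambda s\qquad\text{on }[0,C],$$
and set $A=p(S_{\alpha'})$. For small $c$, the two norm bounds follow from the resolvent identity.

For the kernel bound, let $\sigma\in C^1(\mathbb S^2)$ and $x'\in B_{2L}$. Then $S_{\alpha'}(\sigma\Phi(x'))=\tilde\sigma\,\Phi(x')$, where
$$\tilde\sigma(\theta)=L^2\int\Upsilon(L(\theta'-\theta))\,\sigma(\theta')\,d\theta',\qquad\Upsilon(\xi)=\hat\psi(\xi)\,e^{i\xi\cdot x'/L}.$$
The functions $\Upsilon$ are uniformly Schwartz. Replace $(\theta,\theta')$ by $(O\theta,O\theta')$ and differentiate in the rotation $O$. The derivative either falls on $\sigma$, or replaces $\Upsilon(\xi)$ by a function bounded by $C|\xi||\nabla\Upsilon(\xi)|$. So $\sigma\mapsto\tilde\sigma$ is bounded on $C^1$, uniformly in $L$, $\alpha$ and $x'$.

It follows that $A\Phi(x')=\sigma\Phi(x')$ with $\|\sigma\|_{C^1}$ bounded in terms of $\lambda$ and $\kappa$. Thus
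$$K_A(x,x')=L\int\sigma(\theta)\,e^{i\theta\cdot(x'-x)}\,d\theta .$$
One integration by parts in the polar angle about $x'-x$ bounds this by $CL\|\sigma\|_{C^1}/(1+|x-x'|)$. Differentiation in $x$ multiplies $\sigma$ by $-i\theta$, so it obeys the same bound. Differentiation in $x'$ is covered by the symmetry of $K_A$. ∎

## References

[1] I. McCowan, M. Lincoln, I. Himawan, Microphone array shape calibration in diffuse noise fields, *IEEE Trans. Audio Speech Lang. Process.* 16 (2008).

[2] M. J. Taghizadeh, R. Parhizkar, P. N. Garner, H. Bourlard, A. Asaei, Ad hoc microphone array calibration: Euclidean distance matrix completion algorithm and theoretical guarantees, *Signal Processing* 107 (2015); arXiv:1409.0203.

[3] C. Vanwynsberghe, P. Challande, J. Marchal, R. Marchiano, F. Ollivier, A robust and passive method for geometric calibration of large arrays, *J. Acoust. Soc. Am.* 139 (2016) 1252.

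[4] A. Javanmard, A. Montanari, Localization from incomplete noisy distance measurements, *Found. Comput. Math.* 13 (2013).

[5] E. Arias-Castro, S. Vishwanath, Stability of sequential lateration and of stress minimization in the presence of noise, arXiv:2310.10900.

[6] C. Criscitiello, Doubling the dimension yields a benign landscape for the squared-stress, arXiv:2608.16799.

[7] L. Yan, H. Zhao, One extra dimension suffices for the complete-graph squared-stress, arXiv:2610.06531.

[8] K. G. Sabra et al., Using ocean ambient noise for array self-localization and self-synchronization, *IEEE J. Oceanic Eng.* 30 (2005).

[9] P. Naughton, P. Roux, C. Schurgers, R. Kastner, J. S. Jaffe, P. L. D. Roberts, Self-localization of a mobile swarm using noise correlations with local sources of opportunity, *J. Acoust. Soc. Am.* 144 (2018).

[10] J. Garnier, G. Papanicolaou, Passive sensor imaging using cross correlations of noisy signals in a scattering medium, *SIAM J. Imaging Sci.* 2 (2009).

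[11] N. Lawrence, Probabilistic non-linear principal component analysis with Gaussian process latent variable models, *J. Mach. Learn. Res.* 6 (2005).

[12] G. Friesecke, R. D. James, S. Müller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity, *Comm. Pure Appl. Math.* 55 (2002).

[13] F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, *J. Funct. Anal.* 76 (1988).

[14] M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* 40 (1987).

[15] O. Goldreich, S. Goldwasser, D. Ron, Property testing and its connection to learning and approximation, *J. ACM* 45 (1998).

[16] W. T. Gowers, Decompositions, approximate structure, transference, and the Hahn–Banach theorem, *Bull. London Math. Soc.* 42 (2010).

[17] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan, Dense subsets of pseudorandom sets, *Proc. FOCS* (2008).

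[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* (1980–81).

[19] S. Agmon, L. Hörmander, Asymptotic properties of solutions of differential equations with simple characteristics, *J. Analyse Math.* 30 (1976).
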